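# Minimax Performance Bounds for Stage-Aware Learning at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage weighted learning (SWL), due to Ye, Zhou, Zhu and Qu, estimates a dynamic treatment regime from trajectories that agree with it at only some of the $T$ decision stages. Its finite-sample guarantee decays as $n^{-1/(2+2\alpha)}$ and carries a factor $c_0^{-T}$, where $\alpha$ is an entropy exponent and $c_0$ bounds the propensities from below. We replace this guarantee by the minimax rate. The rate is explicit and holds, up to universal constants, for every sample size, number of stages, overlap level and choice of stage importance scores. It is attained by trimming each stage according to the rank of its score and then restoring the predictable part of what was trimmed. For rule classes of capacity $d$, learning in an unbalanced design becomes possible at $n\approx d\{4c_0(1-c_0)\}^{-T/2}$. At $c_0=0.2$ this grows as $1.25^T$, whereas the earlier bound is uninformative below order $6.25^T$. For balanced designs and finite classes with $d\ge5\log(4T)$, we also determine the minimax regret of every matching score, including full matching.

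## 1 Introduction

A dynamic treatment regime (DTR) prescribes a treatment at each of several visits, based on the patient's history. Value search methods estimate a regime by maximizing an inverse probability weighted estimator (IPWE) of its value (Zhao et al., 2015). A patient contributes to that estimator only if every observed treatment agrees with the regime, and such patients are exponentially rare in long studies.

Ye et al. (2024) call this the *curse of full-matching*. Their stage-aware learning (SAL) and stage weighted learning (SWL) methods credit each patient with a weighted fraction of matched stages. Their Theorem 3 bounds the finite-sample error for this criterion. That bound still contains the largest possible inverse probability weight and has no accompanying lower bound. It therefore leaves open how many patients partial matching requires.

In this paper we answer that question, with three contributions.

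First, we construct an estimator whose error is governed by an explicit function $\rho$ of the sample size, horizon, overlap, capacity and importance scores (Theorem 1). Under the assumptions of Ye et al., this improves the exponent of $n$, removes their polynomial factor in $T$, and lowers the exponential factor whenever $c_0<1/2$ (Corollary 1).

Second, we prove a matching lower bound at every sample size (Theorem 2). It yields a sharp sample size threshold with a Gaussian transition window. It also shows that bounding the stages separately, each with the best trimming level, can overstate the regret by a factor of order $\sqrt T$ (Corollary 2).

Third, we treat the general matching framework, for which Ye et al. give no performance bound. In balanced designs, one convex program gives the minimax regret of an arbitrary matching score (Theorem 3).

Section 2 gives the setting and related work, and Section 3 defines the estimator. Section 4 states the results. Sections 5 and 6 discuss computation and limitations. Proofs are in the Appendix.

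## 2 Background

### 2.1 Notation and Preliminary

We observe $n$ independent trajectories $(X_1,A_1,\dots,X_T,A_T,R)$ with $A_j\in\{-1,1\}$. The history $H_j$ is a fixed summary of $(X_1,A_1,\dots,X_j)$, possibly the whole sequence. The importance scores $\omega_j\ge0$ are fixed and sum to one. Their decreasing rearrangement is $\omega_{(1)}\ge\dots\ge\omega_{(T)}$. The letters $c$ and $C$ denote universal positive constants. As in Ye et al. (2024), we assume the following.

**Assumption 1** (Bounded reward). $0\le R\le M$.

**Assumption 2** (Known design). Given the entire past, $A_j$ is drawn from a known law $\pi_j(\cdot\mid H_j)$, with $\pi_j(a\mid H_j)\ge c_0\in(0,1/2]$ for both values of $a$.

### 2.2 The Stage Weighted Value

For rules $q=(q_1,\dots,q_T)$ with values in $[-1,1]$, define

$$V(q)=\mathbb E\left[\frac{R}{\prod_j\pi_j(A_j\mid H_j)}\sum_{j=1}^T\omega_j\frac{1+A_jq_j(H_j)}2\right].$$

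Taking $q_j=\operatorname{sign}f_j$ gives the SWL value $V^{SW}(\mathbf f)$. Taking $q_j=\tanh(\lambda f_j/2)$ gives its logistic surrogate. SAL is the case $\omega_j=1/T$.

Let $P^u$ be the law of a trajectory when all treatments are assigned by fair coins. Its density with respect to the observed law $P$ is $\prod_j(2\pi_j)^{-1}$. Put $Y=2R/M-1\in[-1,1]$. Since $\mathbb E^u[A_jq_j(H_j)]=0$,

$$V(q)=2^{T-2}M\Big\{1+\theta_0+\sum_j\omega_j\theta_j(q_j)\Big\},\qquad \theta_0=\mathbb E^uY,\quad \theta_j(q_j)=\mathbb E^u[YA_jq_j(H_j)].\tag{1}$$

Thus $0\le V\le2^{T-1}M$, and errors should be read on the scale $2^TM$.

**Remark 1.** By (1), SWL targets the rules $\operatorname{sign}\mathbb E^u[YA_j\mid H_j]$. The expectation in Theorem 1 of Ye et al. must therefore be taken under $P^u$ when the design is unbalanced. For example, let $T=2$, let the treatments be independent with mean $-b<0$, and let $Y=A_1(A_2+b/2)/2$. Then $\mathbb E^u[Y\mid A_1]=bA_1/4=-\mathbb E[Y\mid A_1]$. Like their Theorem 3, our Theorems 1 and 2 concern the criterion $V$, whose maximizer need not be the optimal DTR.

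### 2.3 The Existing Bound and Related Works

Ye et al. assume that a class $\mathcal F$ contains the components of an unrestricted maximizer $\mathbf f^*$ of $V^{SW}$. They also assume that, on every finite sequence of histories,

$$\log\mathcal N_2(u,\mathcal F,H_{1:n})\le C_0u^{-2\alpha}\quad\text{for all }u>0,\qquad 0<\alpha<1.\tag{2}$$

With probability $1-\delta$, their Theorem 3 bounds $|V^{SW}(\mathbf f^*)-\hat V^{SW}_\psi(\hat{\mathbf f}_n)|$ by a quantity of order

$$\frac M{c_0^T}\left\{\bar\epsilon+\Big(\frac{T\lambda^{2\alpha}}n\Big)^{1/(2+2\alpha)}+\sqrt{\frac{\log(2/\delta)}n}\right\},\tag{3}$$

where $\bar\epsilon$ is the surrogate error. Their constant $C_1$ comes from a maximal inequality and scales with the range $M/c_0^T$ of the summands; (3) displays this factor.

Root-$n$ regret is a standard consequence of chaining. Sakaguchi (2022) proves that it is minimax for the full-matching value at a fixed horizon, and Laha et al. (2025) obtain sharp rates under a small-noise condition. Si et al. (2025) study the consistency and variance of other partial-compatibility estimators.

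For a single decision, Ma et al. (2022) show that trimming is minimax for policy evaluation at every sample size. Their risk is the analogue of our function $\kappa$ below. Liu et al. (2026) analyze policy learning with clipped weights, and Wan et al. (2026) obtain the optimal dependence on overlap up to logarithms. Chatterjee and Diaconis (2018) show that the Kullback–Leibler divergence determines the sample size needed for importance sampling, which is the principle behind our threshold. These results do not address how the trimming errors of $T$ stages combine, and that is the main difficulty here.

## 3 Methodology

### 3.1 Reduction to a Biased-Coin Design

We first express an arbitrary design as a garbling, in the sense of Blackwell (1953), of independent biased coins. Put $b=1-2c_0$ and $e_j=\mathbb E[A_j\mid H_j]\in[-b,b]$, with $e_j/b=0$ if $b=0$.

We may generate $A_j=\xi_jB_j$. Here $\xi_j$ is a sign with conditional mean $-e_j/b$, and $B_j$ is a fresh independent sign with $P(B_j=1)=c_0$. The analyst can simulate these variables. Given a trajectory, draw the $B_j$ independently with

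$$P(B_j=1\mid\text{trajectory})=\frac{c_0(1-A_je_j/b)}{2\pi_j(A_j\mid H_j)},\qquad\text{and set }\xi_j=A_jB_j.\tag{4}$$

Let $N=\#\{j:B_j=1\}$. Partition $(0,1]$, from left to right, into intervals $I_T,\dots,I_0$ of lengths $|I_k|=\binom Tkc_0^k(1-c_0)^{T-k}$. Define the nonincreasing function

$$w(v)=(2c_0)^{-k}(2-2c_0)^{-(T-k)}\ \text{ for }v\in I_k,\qquad w(v)=0\ \text{ for }v>1.$$

Draw $U$ uniformly from $I_N$, using independent randomness, and put $W=w(U)$. Under $P$, the variable $U$ is uniform on $(0,1]$. Reweighting by $W$ makes the $B_j$ fair, and hence makes the $A_j$ fair. We continue to write $P^u$ for this extended law, under which $U$ has density $w$. Set

$$p(t)=\int_0^tw,\qquad F(t)=\Big(\int_t^\infty w^2\Big)^{1/2},\qquad\kappa(t)=p(t)+\sqrt t\,F(t),$$

$$\varsigma(a)=\min\Big\{1,\sqrt{\log(e/a)/T}\Big\},\qquad\sigma(t)=\varsigma(p(t)).$$

Discarding the fraction $t$ of patients with the largest weights costs bias at most $p(t)$ and leaves weights of $L_2$ norm $F(t)$. Note that $p(U)$ is uniform under $P^u$.

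### 3.2 Rank-Dependent Trimming with Drift Correction

Fix tuning parameters $t,t_0>0$. Let $\iota_j$ be the rank of $\omega_j$, with rank one for the largest score and ties broken arbitrarily. Stage $j$ will trim at least the fraction $\iota_jt$ of patients, or all of them if $\iota_jt\ge1$.

For $a\in(0,1]$, let $k_a=\max\{k:P^u(N\ge k)\ge a\}$ and define the cutoff

$$h_a=\begin{cases}\mathbb I\{p(U)\le a\},&\varsigma(a)\ge1/6,\\ \min\{1,e^{-12\varsigma(a)(k_a-N)}\},&\varsigma(a)<1/6.\end{cases}$$

Let $a_j$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $p(\iota_jt)$. Among the trimmed patients, the coin $B_j$ has the known drift

$$\beta_j=\frac{\mathbb E^u[h_{a_j}B_j\mid B_1,\dots,B_{j-1}]}{\mathbb E^u[h_{a_j}\mid B_1,\dots,B_{j-1}]},\qquad 0/0=0.$$

We restore this drift, except for the fraction $t$ of patients with the largest weights:

$$G_j=YW\xi_j\big\{(1-h_{a_j})B_j+h_{a_j}\beta_j\mathbb I(U>t)\big\},\qquad G_0=YW\,\mathbb I(U>t_0).$$

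The omitted terms $B_j-\beta_j$ are martingale differences under the law of the trimmed patients. Their biases therefore combine in $\ell_2$ rather than $\ell_1$.

Write $[y]_K$ for $y$ clipped to $[-K,K]$, write $\mathbb P_n$ for the sample mean, and put $s_j=F(\iota_jt)+6\sigma(t)F(t)$. Define

$$\hat\theta_j(q_j)=\mathbb P_n\big\{[G_j]_{s_j/\sqrt t}\,q_j(H_j)\big\},\qquad\hat\theta_0=\mathbb P_n[G_0]_{F(t_0)/\sqrt{t_0}}.\tag{5}$$

Substituting these into (1) gives $\hat V$. The estimated regime $\hat q$ maximizes $\hat V$ over a class $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_T$.

## 4 Theoretical Results

Let $V^*=\sup_{q\in\mathcal Q}V(q)$. We assume that the classes are pointwise measurable and that empirical maxima are attained.

**Assumption 3** (Capacity). For every $j$, with the supremum over finitely supported laws $\mu$,

$$\int_0^1\sup_\mu\sqrt{1+\log\mathcal N(u,\mathcal Q_j,L_2(\mu))}\,du\le\sqrt d.$$

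A class of $m$ rules satisfies this with $d=1+\log m$. Our rate is

$$\rho(t)=\underbrace{\sqrt t\sum_{j=1}^T\omega_{(j)}F(jt)}_{\rho_1:\ \text{estimation}}+\underbrace{\int_0^1w(v)\Big(\sum_{j\ge v/t}\omega_{(j)}^2\Big)^{1/2}dv}_{\rho_2:\ \text{trimming}}+\underbrace{\sigma(t)\kappa(t)}_{\rho_3:\ \text{drift}}.$$

### 4.1 Finite-sample performance error bound

**Theorem 1.** *Suppose Assumptions 1–3 hold. For $\delta\in(0,1]$, put $x=\log(e/\delta)$, $t=\max(d,x)/n$ and $t_0=x/n$. With probability at least $1-\delta$,*

$$V^*-V(\hat q)\le C\,2^TM\rho(t),\qquad |V^*-\hat V(\hat q)|\le C\,2^TM\{\rho(t)+\kappa(t_0)\}.$$

*Both bounds also hold in expectation. In particular, they hold in expectation with $t=d/n$ and $t_0=1/n$.*

With $\chi=\{4c_0(1-c_0)\}^{-1}$, we show in Appendix A.2 that

$$T^{-1/2}\kappa(t)\le\rho(t)\le3\kappa(t)\le6\chi^{T/2}\sqrt t.\tag{6}$$

Even the weakest of these upper bounds improves (3). Let $\Psi(y)$ be either $\tanh(\lambda y/2)$ or the ramp $[\lambda y]_1$. Put $\mathcal Q_j=\Psi\circ\mathcal F$ and write $\hat q_j=\Psi\circ\hat f_j$. The surrogate error is $\bar\epsilon=\frac12\sum_j\omega_j\|\operatorname{sign}f_j^*-\Psi(f_j^*)\|_\infty$, which for the logistic choice is the one in (3).

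**Corollary 1.** *Suppose Assumptions 1 and 2 and condition (2) hold, and $\mathbf f^*\in\mathcal F^T$ is an unrestricted maximizer of $V^{SW}$. Then Assumption 3 holds with $\sqrt d=1+\sqrt{C_0}\lambda^\alpha/(1-\alpha)$. With probability at least $1-\delta$, both $|V^{SW}(\mathbf f^*)-\hat V(\hat q)|$ and $V^{SW}(\mathbf f^*)-V^{SW}(\hat{\mathbf f})$ are at most*

$$2^TM\big[\bar\epsilon+C\{\rho(t)+\kappa(t_0)\}\big]\ \le\ 2^TM\bar\epsilon+\frac{C'M}{\{c_0(1-c_0)\}^{T/2}}\sqrt{\frac{d+\log(e/\delta)}n},$$

*where $C'$ is universal. For the regret, the term $\kappa(t_0)$ may be omitted.*

The logistic surrogate error vanishes as $\lambda\to\infty$ only if $|f_j^*|\ge\gamma>0$ at every stage with a positive score. Under this margin condition, the ramp with $\lambda=1/\gamma$ has $\bar\epsilon=0$.

### 4.2 Minimax lower bound

**Theorem 2.** *Let $T\ge1$, $c_0\in(0,1/2]$ and $d\ge4$. Assign treatments independently with $P(A_j=1)=c_0$. There are history summaries and classes $\mathcal Q_j$, each of at most $e^{d-1}$ sign-valued rules, such that for all $n$, $M$ and $\omega$,*

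$$\inf_{\tilde q}\sup_P\mathbb E\{V^*-V(\tilde q)\}\ge c\,2^TM\rho(d/n),\qquad\inf_{\tilde V}\sup_P\mathbb E|V^*-\tilde V|\ge c\,2^TM\kappa(1/n).$$

*If $d\ge5\log(4T)$, the second bound improves to $c\,2^TM\{\rho(d/n)+\kappa(1/n)\}$. The infima are over all possibly randomized procedures, and $\tilde q$ need not belong to $\mathcal Q$. The suprema are over laws with this design that satisfy Assumption 1 and for which $\mathcal Q$ contains an unrestricted maximizer of $V$.*

The minimax regret under Assumptions 1–3 is therefore $2^TM\rho(d/n)$, up to universal constants. In particular, history-dependent propensities are no harder in the worst case than independent biased coins.

**Remark 2.** The rate is also sharp under (2) with margin $\gamma\le1$. Suppose $d=C_0\gamma^{-2\alpha}\ge4$. For the rules of Theorem 2, the class $\mathcal F=\{0\}\cup\gamma\mathcal Q_j$ satisfies (2): one ball covers it when $u>\gamma$, and it has at most $e^d$ elements. Conversely, for any class satisfying (2), the ramp class with $\lambda=1/\gamma$ has entropy integral at most $2\sqrt d/(1-\alpha)$. Keeping $t=d/n$ only multiplies the constant in Lemma 1 by $2/(1-\alpha)$. Hence the worst-case regret is $2^TM\rho(C_0\gamma^{-2\alpha}/n)$, up to a factor depending only on $\alpha$.

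The formula also locates the sample size at which learning begins. Let $\bar\Phi$ be the standard normal tail function.

**Corollary 2.** *We always have $\rho(d/n)\le C\|\omega\|_2$. Fix $c_0<1/2$, let $T\to\infty$ with $n,d,\omega$ depending on $T$, and put*

$$z_T=\frac{2\log(n/d)-T\log\chi}{\sqrt T\,\log\{(1-c_0)/c_0\}}.$$

*(i) $\rho(d/n)=o(\|\omega\|_2)$ if and only if $z_T\to+\infty$.*

*(ii) If $\omega_j=1/T$ and $z_T\to z\in\mathbb R$, then $\kappa(d/n)\to\bar\Phi(z)$, and*

$$1-o(1)\le\frac{\sqrt T\,\rho(d/n)}{\bar\Phi(z)\sqrt{\log\{e/\bar\Phi(z)\}}}\le3+o(1).$$

The threshold grows as $\chi^{T/2}$. A variance calculation would require $\chi^T$ patients, and (3) falls below the range of $V$ only when $n\gtrsim(2c_0)^{-2T}$. Part (ii) shows that the stagewise bound $\kappa$ can be too large by order $\sqrt T$, which by (6) is the largest possible gap.

### 4.3 General matching scores

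Now let $\pi_j\equiv1/2$. For sign-valued rules $D=(D_j)$, the match vector $Z^D=(A_jD_j(H_j))_{j\le T}$ is uniform on $\{-1,1\}^T$. Any function $\phi$ on this cube defines a criterion

$$V_\phi(D)=2^T\,\mathbb E[R\,\phi(Z^D)].$$

This includes SWL and every weighting of the matching number $K=\#\{j:Z_j^D=1\}$. For $Z$ uniform on the cube, define

$$\mathcal C_t=\Big\{g:\ \|g\|_\infty\le1,\ \ \|\mathbb E[g(Z)\mid Z_J]\|_2^2\le|J|\,t\ \text{ for all }J\subseteq\{1,\dots,T\}\Big\},$$

$$\varrho_\phi(t)=\max_{g\in\mathcal C_t}\mathbb E[\phi(Z)g(Z)].$$

The constraint for $J=\emptyset$ says that $\mathbb Eg=0$. Similar families of subset constraints occur in multiple-access resolvability (Steinberg, 1998) and in the nonhierarchical random energy model (Bolthausen and Kistler, 2006).

**Theorem 3.** *Suppose the design is balanced and Assumption 1 holds. If each stage has a class of at most $e^{d-1}$ sign-valued rules, then for every $\phi$ some procedure has expected $V_\phi$-regret at most $C\,2^TM\varrho_\phi(d/n)$ over the product class. If $d\ge5\log(4T)$, there are such classes for which, for every $\phi$ and $n$, every procedure has worst-case expected regret at least $2^TM\varrho_\phi(d/n)/16$.*

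*In particular, for $d\ge5\log(4T)$, the normalized $k$-matching score $\phi=\mathbb I(K=k)/\binom Tk$ has minimax regret of order*

$$M\min\left\{1,\sqrt{\frac{Td\,2^T}{n\binom Tk}}\right\}.$$

For $k=T$, this criterion is the ordinary value of the regime. Passing to the criterion with $T-k$ mismatches multiplies the effective sample size by $\binom Tk$, up to constants.

## 5 Implementation and Algorithm

The estimator is computed in four steps.

1. Simulate $(B,\xi,U)$ for each patient, using (4).
2. Compute $a_j$, $h_{a_j}$ and $s_j$ from binomial probabilities.
3. Tabulate $\mathbb E^u[h_{a_j}\mid B_1,\dots,B_i]$ by backward recursion and read off $\beta_j$. This expectation depends only on $i$ and the partial count, so each table takes $O(T^2)$ operations.
4. Maximize each $\hat\theta_j$ in (5) over $\mathcal Q_j$.

The last step is one weighted classification problem per stage, as in SWL. No outcome model is fitted.

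## 6 Discussion

We have determined the minimax regret of stage weighted learning at all sample sizes. Less important stages can be trimmed more heavily, because their errors are orthogonal once the drift is removed.

The lower bounds are worst-case over designs and classes, so a particular class may be easier. As in Ye et al. (2024), we require known propensities, fixed scores and a global empirical maximizer. Scores estimated from an independent sample are covered by conditioning. We have not determined the sharp error for estimating $V^*$ when $d<5\log(4T)$. Extending Theorem 3 to that range, or to unbalanced designs, also remains open.

## Appendix A. Theoretical proof

Throughout, $\bar B=T^{-1}\sum_jB_j$. Norms of random variables are taken under the observed law.

### A.1 Proof of Theorem 1 – Finite-sample performance error bound

We use Lemmas 1 and 2, proved below. Since $\theta_j(q_j)=\mathbb E^u[Y\xi_jB_jq_j]$,

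$$\theta_j(q_j)-\mathbb E[G_jq_j]=\mathbb E^u\big[Y\xi_jq_jh_{a_j}\beta_j\mathbb I(U\le t)\big]+\mathbb E^u\big[Y\xi_jq_jh_{a_j}(B_j-\beta_j)\big].\tag{7}$$

As $a_j\ge p(t)$, Lemma 2 gives $|\beta_j|\le6\sigma(t)$. The first term in (7) is therefore at most $6\sigma(t)p(t)$ in absolute value.

For the second term, group the stages into $J_a=\{j:a_j=a\}$. Let $P^a$ have density $h_a/\mathbb E^uh_a$ with respect to $P^u$. Let $\mathcal G_j$ be generated by everything drawn before $B_j$, including $X_j$ and $\xi_j$.

Under $P^u$, the coins $B_j,\dots,B_T$ and the auxiliary randomness in $U$ are independent of $\mathcal G_j$. Hence $\mathbb E^a[B_j\mid\mathcal G_j]=\beta_j$ for $j\in J_a$. The variables $\xi_jq_j(H_j)(B_j-\beta_j)$, $j\in J_a$, are thus orthogonal under $P^a$, with second moments at most one. By $|Y|\le1$, Cauchy–Schwarz and Lemma 2,

$$\Big|\sum_{j\in J_a}\omega_j\mathbb E^u\big[Y\xi_jq_jh_a(B_j-\beta_j)\big]\Big|\le4a\Big(\sum_{j\in J_a}\omega_j^2\Big)^{1/2}.$$

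The events $\{a/4<p(U)\le a/2\}$ are disjoint for distinct dyadic $a$ and have $P^u$-probability $a/4$. On such an event, $U\le\iota_jt$ for all $j\in J_a$, because $p(\iota_jt)>a/2$. Therefore

$$\sum_a\frac a4\Big(\sum_{j\in J_a}\omega_j^2\Big)^{1/2}\le\mathbb E^u\Big(\sum_{j:\,\iota_jt\ge U}\omega_j^2\Big)^{1/2}=\rho_2.$$

Uniformly in $q$, the $\omega$-weighted sum of (7) is at most $6\sigma(t)p(t)+16\rho_2$ in absolute value.

Next, $h_{a_j}=1$ on $\{U\le\iota_jt\}$, so $\|G_j\|_2\le s_j$. Put $\Delta=\sup_q|\sum_j\omega_j\{\hat\theta_j(q_j)-\theta_j(q_j)\}|$. Lemma 1 and Minkowski's inequality give

$$\|\Delta\|_x\le C\sqrt t\sum_j\omega_js_j+6\sigma(t)p(t)+16\rho_2\le C\rho(t).$$

Similarly, $|\theta_0-\mathbb EG_0|\le p(t_0)$ and $\|G_0\|_2\le F(t_0)$. Lemma 1 for the class $\{1\}$ gives $\|\hat\theta_0-\theta_0\|_x\le C\kappa(t_0)$. By (1),

$$V^*-V(\hat q)\le2^{T-1}M\Delta,\qquad|V^*-\hat V(\hat q)|\le2^{T-2}M\big(\Delta+|\hat\theta_0-\theta_0|\big).$$

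This proves the bounds in expectation. A nonnegative variable exceeds $e$ times its $L_x$ norm with probability at most $e^{-x}=\delta/e$. Applying this to the two variables proves the probability statement. ∎

**Lemma 1.** *Let $\mathcal Q_j$ satisfy Assumption 3, and let $\|G\|_2\le s$, $x\ge1$ and $t\ge\max(d,x)/n$. Then*

$$\Big\|\sup_{q\in\mathcal Q_j}\big|\mathbb P_n\{[G]_{s/\sqrt t}\,q\}-\mathbb E(Gq)\big|\Big\|_x\le Cs\sqrt t.$$

**Proof.** Assume $s>0$, and put $G'=[G]_{s/\sqrt t}$. Clipping changes each mean by at most $\mathbb EG^2/(s/\sqrt t)\le s\sqrt t$. Let $S=\sup_q|(\mathbb P_n-\mathbb E)(G'q)|$.

The class $\{G'q\}$ has envelope $|G'|$. Its covering number at radius $u\|G'\|_{L_2(\mu)}$ is at most that of $\mathcal Q_j$ at radius $u$ under the law proportional to $G'^2\mu$. The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds $\sqrt n\,\mathbb ES$ by a constant times the entropy integral times the $L_2$ norm of the envelope. Hence $\mathbb ES\le Cs\sqrt{d/n}$.

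The functions $G'q$ are bounded by $s/\sqrt t$ and have variance at most $s^2$. For every $y>0$, Talagrand's inequality (Massart, 2000) gives

$$S\le C\big\{\mathbb ES+s\sqrt{y/n}+sy/(n\sqrt t)\big\}$$

with probability at least $1-e^{-y}$. Integrating the tail bounds $\|S\|_x$ by the same expression at $y=x$, up to a constant. That expression is at most $Cs\sqrt t$. ∎

**Lemma 2.** *We have $h_a=1$ on $\{p(U)\le a\}$ and $\mathbb E^uh_a\le4a$. Every drift defined from $h_a$ has absolute value at most $6\varsigma(a)$.*

**Proof.** Write $\varsigma=\varsigma(a)$. All claims are immediate if $\varsigma\ge1/6$. Otherwise let $k=k_a$, $S_i=P^u(N\ge i)$ and $u_i=P^u(N=i)$. The first claim follows from $\{N\ge k\}=\{p(U)\le S_k\}$ and $S_k\ge a$.

Flipping one coin changes $h_a$ by a factor of at most $e^{12\varsigma}$. The drift is therefore at most $\tanh(6\varsigma)\le6\varsigma$ in absolute value.

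For the mean, we use the argument of the level-one inequality (O'Donnell, 2014). Exchangeability and the bound $\mathbb E^ue^{y\bar B}\le e^{y^2/(2T)}$, combined with Jensen's inequality, give

$$\frac iTu_i=\mathbb E^u[B_1\mathbb I(N\ge i)]=\mathbb E^u[\bar B\,\mathbb I(N\ge i)]\le S_i\sqrt{2\log(1/S_i)/T}.$$

Hence $u_i\le3\varsigma S_i$ for $T/2\le i\le k$. The same holds for $i<T/2$, since then $u_i\le T^{-1/2}\le\varsigma$ and $S_i\ge1/2$. Consequently

$$S_{i+1}\ge(1-3\varsigma)S_i\ge e^{-6\varsigma}S_i\qquad(i\le k).$$

In particular $S_k\le2S_{k+1}<2a$, and $S_{k-r}\le2ae^{6\varsigma r}$ for every integer $r\ge0$. It follows that $P^u(h_a\ge y)\le2ay^{-1/2}$ for $0<y\le1$. Integration gives $\mathbb E^uh_a\le4a$. ∎

### A.2 Proof of inequality (6) and Corollary 1

Since $T^{-1/2}\le\sigma\le1$, we have $T^{-1/2}\kappa\le\rho_3\le\kappa$. Clearly $\rho_1\le\sqrt tF(t)\le\kappa$. Splitting the integral at $t$, and using Cauchy–Schwarz and $j\omega_{(j)}\le1$,

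$$\rho_2\le p(t)+F(t)\Big(t\sum_jj\omega_{(j)}^2\Big)^{1/2}\le\kappa.$$

Finally, $\int w^2=\{\mathbb E(1-bB_1)^{-2}\}^T=\chi^T$, so $\kappa(t)\le2\chi^{T/2}\sqrt t$. This proves (6).

Condition (2) extends to all finitely supported laws by repeating points and approximating the weights by rationals. Since $\Psi$ is $\lambda$-Lipschitz, integration gives the stated $d$. By (1),

$$0\le V^{SW}(\mathbf f^*)-V^*\le2^{T-1}M\bar\epsilon.$$

Put $\eta_j=\mathbb E^u[YA_j\mid H_j]$. Then

$$V^{SW}(\mathbf f^*)-V(q)=2^{T-2}M\sum_j\omega_j\mathbb E^u\big[|\eta_j|(1-q_j\operatorname{sign}\eta_j)\big].$$

Replacing $q_j$ by its sign at most doubles each integrand. Theorem 1 and (6) complete the proof. ∎

### A.3 Proof of Theorem 2 – Minimax lower bound

Define the following suprema over functions on $(0,1]$:

$$\Gamma_0(t)=\sup\Big\{\int wg:\ 0\le g\le1,\ \int g^2\le t\Big\},$$

$$\Gamma_1(t)=\sup\Big\{\sum_j\omega_j\int wg_j:\ g_j\ge0,\ \sum_jg_j^2\le1,\ \max_j\int g_j^2\le t\Big\},$$

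$$\Gamma_2(t)=\sup\Big\{\mathbb E^u[\bar Bg(U)]:\ 0\le g\le1,\ \int g^2\le t\Big\}.$$

Lemmas 3 and 4 below show that $\kappa\le11\Gamma_0$ and $\rho\le C(\Gamma_1+\Gamma_2)$. It suffices to prove a lower bound for each $\Gamma$. We use the standard second-moment method for mixtures (Tsybakov, 2009).

**The experiment.** Put $t=d/n$ and $m=\lfloor e^{d-1}\rfloor\ge e^{d/2}$. Let $H_j=X_j\in\{-1,1\}^m$, and let $\mathcal Q_j$ consist of the $m$ coordinate functions. Covariates are independent of treatments. Generate $U$ from $B=A$ as in Section 3.1 and reveal it to the learner, which can only help. Let $R=M(1+Y)/2$, where $Y$ is a sign with conditional mean $\mu(X,A,U)$.

Likelihood ratios of $n$ observations, relative to a reference mean $\mu_0$, satisfy

$$\mathbb E_0[L_\mu L_{\mu'}]=\left(1+\mathbb E\frac{(\mu-\mu_0)(\mu'-\mu_0)}{1-\mu_0^2}\right)^n.\tag{8}$$

When $X_j$ is uniform, put $\tilde c_j(l)=\mathbb E_{X_j}[\tilde q_j(X_j)X_{jl}]$. Bessel's inequality gives $\sum_l\tilde c_j(l)^2\le1$. If laws $P_1,\dots,P_m$ of the data have likelihood ratios with $\mathbb E_0L_l^2\le\Lambda$, then Cauchy–Schwarz gives

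$$\frac1m\sum_l\mathbb E_l|\tilde c_j(l)|\le\sqrt{\Lambda/m}.\tag{9}$$

**Independent signals.** Let $X_1,\dots,X_T$ be independent and uniform, and let $(g_j)$ be feasible for $\Gamma_1(t)$. Draw $\mathbf l$ uniformly from $\{1,\dots,m\}^T$ and set

$$\mu_{\mathbf l}=\tfrac14\sin\Big(\sum_jg_j(U)A_jX_{jl_j}\Big).$$

Averaging over the covariates of the other stages gives $\theta_j(q_j)=\zeta_j\mathbb E[q_j(X_j)X_{jl_j}]$, where

$$\zeta_j=\tfrac14\mathbb E^u\Big[\sin g_j\prod_{i\ne j}\cos g_i\Big]\ge\tfrac1{16}\int wg_j.$$

Here we used $\sin g_j\ge g_j/2$ and $\prod_i\cos g_i\ge1-\frac12\sum_ig_i^2\ge\frac12$. The coordinate rules indexed by $\mathbf l$ are unrestricted maximizers, and $\theta_0=0$.

Condition on $(l_i)_{i\ne j}$, and let $\mu_0$ be obtained by setting $g_j=0$. By (8), we may use (9) with $\Lambda=e^{d/15}$. Thus $\mathbb E\tilde c_j(l_j)\le e^{d/30-d/4}<1/2$. The expected regret is

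$$2^{T-2}M\sum_j\omega_j\zeta_j\{1-\mathbb E\tilde c_j(l_j)\}\ge2^{T-7}M\sum_j\omega_j\int wg_j.$$

**A shared signal.** Let $X_1=\dots=X_T$ be uniform. Let $g$ be feasible for $\Gamma_2(t)$ with $\mathbb E^u[\bar Bg]\ge0$, and put $\mu_l=g(U)X_{1l}/4$ with $l$ uniform. Then $\theta_0=0$, and exchangeability gives

$$\theta_j(q_j)=\tfrac14\mathbb E^u[\bar Bg(U)]\;\mathbb E[q_j(X_1)X_{1l}].$$

Using (9) with $\mu_0=0$ and $\Lambda=e^{d/16}$ shows that the expected regret is at least $2^{T-5}M\,\mathbb E^u[\bar Bg]$. The two families prove the regret bound.

**Estimating the value.** Suppose a mixture has a likelihood ratio with second moment at most 2 relative to the null $\mu=0$. Its total variation distance from the null is then at most $1/2$. If $V^*$ is constant on the mixture and exceeds its null value by $v$, every estimator has worst-case expected error at least $v/4$.

Take $g$ feasible for $\Gamma_0(1/n)$ and $\mu=g(U)/4$. Under both hypotheses, fix every covariate coordinate at the sign of $\mathbb E^u[\bar Bg]$, choosing $+1$ if this is zero. Every rule in $\mathcal Q$ is then an unrestricted maximizer, and $v\ge2^{T-4}M\int wg$. The second moment is at most $e^{1/16}$. This gives the term $\kappa(1/n)$.

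For the shared signal, the second moment of the mixture is at most $1+e^{d/16}/m\le2$, and $v=2^{T-4}M\,\mathbb E^u[\bar Bg]$.

For independent signals, $v\ge2^{T-6}M\sum_j\omega_j\int wg_j$. Let $J=\{j:l_j=l_j'\}$. Averaging over the covariates outside $J$ gives

$$0\le\mathbb E[\mu_{\mathbf l}\mu_{\mathbf l'}]\le\tfrac1{16}\mathbb E\Big(\sum_{j\in J}g_jA_jX_{jl_j}\Big)^2\le|J|t/16.\tag{10}$$

For independent uniform $\mathbf l,\mathbf l'$, the size $|J|$ is binomial with parameters $T$ and $1/m$. By (8), the second moment is at most

$$\mathbb Ee^{|J|d/16}\le(1+e^{d/16}/m)^T\le\exp(Te^{-7d/16})\le2\tag{11}$$

when $d\ge5\log(4T)$. The last two families give the term $\rho(d/n)$. ∎

**Lemma 3.** *We have $\rho_1+\rho_2\le11\Gamma_1$ and $\kappa\le11\Gamma_0$.*

**Proof.** Relabel the scores in decreasing order. Put $\Omega(s)=t^{-1/2}\omega_{\lceil s/t\rceil}$ on $(0,Tt]$, and $\Omega=0$ beyond. Let $\Gamma$ be the supremum of $\iint\Omega(s)w(v)g(s,v)\,ds\,dv$ over $g\ge0$ satisfying

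$$\sup_v\int g^2\,ds\le1,\qquad\sup_s\int g^2\,dv\le1.$$

For such $g$, the functions $g_j(v)=t^{-1/2}\int_{(j-1)t}^{jt}g(s,v)\,ds$ are feasible for $\Gamma_1$ by Cauchy–Schwarz, and have the same objective value. Thus $\Gamma\le\Gamma_1$.

Let $I=\int\Omega(s)F(s)\,ds$, so that $I\ge\rho_1$. With $0/0=0$, take

$$g(s,v)=\frac{w(v)\mathbb I(v>s)}{\sqrt2\,F(s/2)}.$$

Clearly $\int g^2dv\le1$. For $s<v$, monotonicity gives $F(s/2)^2\ge vw(v)^2/2$, so also $\int g^2ds\le1$. Because $\Omega$ is nonincreasing, $\int\Omega(s)F(s/2)\,ds\le2I$. Cauchy–Schwarz now gives

$$I^2\le2I\int\Omega(s)\frac{F(s)^2}{F(s/2)}\,ds\le2\sqrt2\,I\,\Gamma.$$

Hence $\rho_1\le2\sqrt2\,\Gamma$.

Put $F_\Omega(v)=(\int_v^\infty\Omega^2)^{1/2}$. Exchanging the roles of $w$ and $\Omega$ gives $\int wF_\Omega\le2\sqrt2\,\Gamma$. If $jt\ge v$, at least half of the interval $((j-1)t,jt]$ lies beyond $v/2$. Therefore

$$\rho_2\le\sqrt2\int w(v)F_\Omega(v/2)\,dv\le2\sqrt2\int wF_\Omega\le8\Gamma.$$

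Adding the bounds proves the first claim. The argument applies to a score sequence of any length with the same $w$. A single score equal to one gives the second claim. ∎

**Lemma 4.** *We have $\rho_3\le C(\Gamma_1+\Gamma_2)$.*

**Proof.** By Lemma 3, it suffices to bound $\sigma\int wg$ for $g$ feasible for $\Gamma_0(t)$, where $\sigma=\sigma(t)$. Taking all the functions in $\Gamma_1$ equal shows that

$$T^{-1/2}\Gamma_0(Tt)\le\Gamma_1(t).\tag{12}$$

Let $L=T\sigma^2\in[1,T]$. If $L\le6$, then (12) gives $\sigma\int wg\le\sqrt6\,\Gamma_1(t)$.

Suppose $L>6$. By Cauchy–Schwarz, Lemma 3 and (12),

$$\sigma\int_{v>Lt}wg\le T^{-1/2}\sqrt{Lt}\,F(Lt)\le11T^{-1/2}\Gamma_0(Lt)\le11\Gamma_1(t).$$

For the remaining part, concavity of $p$ and $L\le\log\{e/p(t)\}$ give

$$p(Lt)\le Lp(t)\le Le^{1-L}\le e^{-L/2}.$$

Partition the coins into $r=\lfloor L/6\rfloor\ge L/12$ blocks, each of size at least $T/(2r)$. By symmetry and the Paley–Zygmund inequality, a sum of $s$ fair signs is at least $\sqrt s/2$ with probability at least $3/32>e^{-3}$. If this occurs in every block, then $\bar B\ge\sqrt{r/(8T)}\ge\sigma/10$. Hence

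$$P^u(\bar B\ge\sigma/10)\ge e^{-3r}\ge e^{-L/2}\ge p(Lt).$$

Since $\bar B$ is a nonincreasing function of $U$, it follows that $\bar B\ge\sigma/10$ on $\{U\le Lt\}$. Thus

$$\sigma\int_0^{Lt}wg\le10\,\mathbb E^u[\bar Bg(U)\mathbb I(U\le Lt)]\le10\Gamma_2(t).\qquad∎$$

### A.4 Proof of Corollary 2 – Sample size threshold

Put $t=d/n$. From the definition,

$$\|\omega\|_2\,p(t)\le\rho_2\le\|\omega\|_2\,p(Tt).$$

By Cauchy–Schwarz and $vw(v)\le p(v)$,

$$\rho_1^2\le\|\omega\|_2^2\int w(v)^2\min(v,Tt)\,dv\le\|\omega\|_2^2\,\kappa(Tt)^2.$$

Also $tF(t)^2\le tw(t)\le p(t)$, so $\kappa\le2\sqrt p\le2$. As $T^{-1/2}\le\|\omega\|_2$,

$$\rho_3\le2\|\omega\|_2\sqrt{p(t)\log\{e/p(t)\}}.$$

These inequalities prove $\rho\le C\|\omega\|_2$.

For $\tau=1/(Tt)$, the bound $w(v)\le1/v$ gives

$$P^u(W>1/t)\le p(t)\le P^u(W>\tau)+1/T,\qquad tF(t)^2\le P^u(\tau<W\le1/t)+1/T.$$

Under $P^u$, $\log W$ is a sum of $T$ independent, identically distributed variables. Each has mean $\frac12\log\chi$ and standard deviation $\frac12\log\{(1-c_0)/c_0\}$. The central limit theorem holds uniformly in the argument of the distribution function, and $\log T=o(\sqrt T)$. Hence $p(t)$, $\kappa(t)$, $p(Tt)$ and $\kappa(Tt)$ all equal $\bar\Phi(z_T)+o(1)$.

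Part (i) follows from the bounds on $\rho_1,\rho_2,\rho_3$. In part (ii),

$$\sqrt T\rho_3\to\bar\Phi(z)\sqrt{\log\{e/\bar\Phi(z)\}},\qquad\sqrt T(\rho_1+\rho_2)\le2\bar\Phi(z)+o(1),$$

which proves the claim. ∎

### A.5 Proof of Theorem 3 – General matching scores

Put $t=d/n$ and $\varrho=\varrho_\phi(t)$. If $\varrho=0$, then $\phi$ is constant and there is nothing to prove. Since $Z^D$ is uniform,

$$V_\phi(D)=2^{T-1}M\big\{\mathbb E\phi(Z)+\mathbb E[Y\phi(Z^D)]\big\}.$$

**Upper bound.** For functions $\phi_J$ of $Z_J$, consider

$$\mathbb E\Big[g\Big(\phi-\sum_J\phi_J\Big)\Big]+\sum_J\sqrt{|J|t}\,\|\phi_J\|_2.$$

This is affine in $g$ on the compact set $\{\|g\|_\infty\le1\}$ and convex in $(\phi_J)$. Its infimum over $(\phi_J)$ equals $\mathbb E[g\phi]$ if $g\in\mathcal C_t$, and $-\infty$ otherwise. The minimax theorem yields

$$\varrho=\inf_{(\phi_J)}\Big\{\Big\|\phi-\sum_J\phi_J\Big\|_1+\sum_J\sqrt{|J|t}\,\|\phi_J\|_2\Big\}.$$

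Choose a decomposition of cost at most $2\varrho$. Let $\hat D$ maximize

$$\sum_{J\ne\emptyset}\mathbb P_n\big[Y\phi_J(Z_J^D)\big]_{\|\phi_J\|_2/\sqrt{|J|t}}.$$

The term $\phi_\emptyset\mathbb EY$ does not depend on $D$. The omitted remainder has mean at most $\|\phi-\sum_J\phi_J\|_1$ in absolute value, for every $D$.

The summand indexed by $J$ depends only on $(D_j)_{j\in J}$, so it ranges over at most $e^{|J|(d-1)}$ functions. Its clipping bias is at most $\sqrt{|J|t}\,\|\phi_J\|_2$. Bernstein's inequality and a union bound show that its expected maximal deviation is at most

$$C\|\phi_J\|_2\left\{\sqrt{\frac{|J|d}n}+\frac{|J|d}{n\sqrt{|J|t}}\right\}=2C\sqrt{|J|t}\,\|\phi_J\|_2.$$

Summing over $J$ proves the upper bound.

**Lower bound.** Use the experiment of Appendix A.3 with $c_0=1/2$ and independent uniform covariates. Let $g\in\mathcal C_t$ attain $\varrho$, and put $\mu_{\mathbf l}=\frac14g\big((A_jX_{jl_j})_j\big)$. With $J=\{j:l_j=l_j'\}$,

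$$\mathbb E[\mu_{\mathbf l}\mu_{\mathbf l'}]=\tfrac1{16}\|\mathbb E[g\mid Z_J]\|_2^2\le|J|t/16,$$

as in (10). Fix $l_j$ and mix over the other indices. By (8) and (11), this mixture has second moment at most $2e^{d/16}$ relative to $\mu=0$. For any estimated rules $\tilde D$, (9) therefore gives

$$\sum_j\mathbb E|\tilde c_j(l_j)|\le\sqrt2\,Te^{-7d/32}\le\tfrac12.\tag{13}$$

For $y\in\{-1,1\}^T$, let $\Theta(y)=\mathbb E[\phi(Z)g(Zy)]$, with coordinatewise multiplication. The set $\mathcal C_t$ is invariant under negation and coordinate flips, so $|\Theta|\le\varrho$. Moreover $\Theta(\mathbf 1)=\varrho$, and $\Theta$ has mean zero under the uniform law.

For a new patient, put $\Xi_j=\tilde D_j(X_j)X_{jl_j}$. Condition on $\tilde D$ and $\mathbf l$. The $\Xi_j$ are then independent signs with means $\tilde c_j(l_j)$, and they are independent of $Z^{\tilde D}$. Their joint law is within $\sum_j|\tilde c_j(l_j)|$ of uniform in $\ell_1$ distance. Consequently

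$$\mathbb E[Y\phi(Z^{\tilde D})]=\tfrac14\mathbb E\Theta(\Xi)\le\frac\varrho4\sum_j|\tilde c_j(l_j)|.$$

The coordinate rules indexed by $\mathbf l$ attain $\varrho/4$. By (13), the expected regret is at least $2^{T-1}M\varrho/8$.

**The $k$-matching score.** Here $2^T\mathbb E[\phi g]=\mathbb E[g\mid K=k]$. Put $u=\binom Tk2^{-T}\le1/2$ and $r=\min\{1,\sqrt{Tt/u}\}$. The constraints $|g|\le1$ and $\|g\|_2^2\le Tt$ give $2^T\varrho\le r$.

Conversely, let $g=r\{\mathbb I(K=k)-u\}$. This function is symmetric and centered, with $|g|\le1$ and $\|g\|_2^2\le Tt$. Conditioning on $Z_J$ retains the fraction $\binom{|J|}i/\binom Ti\le|J|/T$ of its squared Fourier coefficients of each degree $i\ge1$. Hence $g\in\mathcal C_t$, and $2^T\varrho\ge r(1-u)\ge r/2$. ∎
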